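# COORDINATED SNAPSHOTS: HOEFFDING AND CHERNOFF BOUNDS WITH POLYLOGARITHMIC LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exploration with certainty asks independent runs of a policy to be in the same place at the same time. We ask how much more is possible for a *coordinator* that watches $B$ runs and steers each in light of the others. The setting is a finite Markov decision process with $n$ states and horizon $K$. Each run has its own noise, and its transition law does not depend on the other runs.

We prove that, with high probability, some Markov policy chosen in hindsight reproduces the observed frequency of every state at every time to within $\mathrm{polylog}(nKB)/\sqrt B$. We also prove a multiplicative upper-tail bound. Up to logarithmic factors, these are the Hoeffding and Chernoff bounds for independent runs. They need no mixing assumption.

Consequently, for bounded scores that are Lipschitz in the Euclidean norm of the state law, convex or not, polylogarithmically many coordinated runs approximate the infinite-population optimum. When the model is known, this gives a randomized quasi-polynomial additive approximation scheme. For Shannon coverage and snapshot entropy, a batch nearly linear in $n$ and polylogarithmic in $K$ suffices. The polylogarithmic bounds fail when states are replaced by features of states.

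## 1 INTRODUCTION

Anonymous (2026) measures the repeatability of exploration by *snapshot entropy*, the weighted average over time of the entropy of the state law. That paper shows that transition noise puts a floor under this quantity. Its runs are independent, which leaves a basic question open. Is the floor imposed by the environment, or could runs get below it if they were allowed to react to one another?

For a concave objective such as pooled coverage, Jensen's inequality settles the matter: the policy that imitates the average run does at least as well. Certainty has the opposite curvature. A coordinator may keep all runs together on a route that depends on their luck, and averaging over that luck destroys their agreement.

A two-step example shows that the advantage is real. A run starts with a uniformly random label $z\in\{1,\dots,50B\}$ and colour $v\in\{1,\dots,10\}$. It must then move to a table $y$, assigning a colour to each label, with $y(z)=v$. Under any policy, each table is reached with probability at most $1/10$. A coordinator instead records in one table the first colour seen with each label. In expectation at most 1% of the runs repeat an earlier label. So with probability at least $0.9$, at least 90% of the runs meet in one state.

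This example spends exponentially many states to store the luck of $B$ runs. Over a long horizon, a coordinator might store it in the route instead, or collect a small advantage at each of many steps. We show that neither strategy gains more than a polylogarithmic factor in batch size.

**Contributions.** Throughout, the MDP is finite and the runs interact only through the coordinator's choices.

**C1. Concentration under arbitrary coordination.** With high probability, the whole table of observed frequencies is close to the state laws of one Markov policy, chosen after the runs end. We prove a two-sided additive bound (Theorem 1) and a one-sided multiplicative bound (Theorem 2). Both depend polylogarithmically on $n$ and $K$ at once.

**C2. Coverage and certainty.** Once $B$ exceeds $n$ by a polylogarithmic factor, the coverage and snapshot entropy of a coordinated batch are, with high probability, nearly attained by an ordinary policy (Corollary 3). This yields computable feasibility floors that converge to the true minimum (Corollary 5).

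**C3. Global planning.** For a known model, we obtain a randomized quasi-polynomial additive approximation scheme for bounded, efficiently computable, Euclidean-Lipschitz scores of the state laws (Theorem 4). It covers the probability that two independent runs agree, on average or at the worst time. It does not cover Shannon entropy.

**C4. Structure and limits.** Optimal value functions of $\ell_1$-bounded rewards have $\epsilon$-nets of logarithmic size $\tilde O(1/\epsilon)$, with only polylogarithmic dependence on the size of the MDP (Theorem 7). On the other hand, $n^{\Omega(1/\log\log n)}$ coordinated runs can agree perfectly on a feature on which independent runs almost never agree (Proposition 8).

## 2 Related Work

**Objectives on state laws.** Maximum-entropy exploration is a concave problem (Hazan et al., 2019). Mutti et al. (2022) compare finite and infinite numbers of independent trials. Doyen et al. (2019) study qualitative synchronization, and Akshay et al. (2026) prove hardness for low-entropy objectives. Anonymous (2026) gives a floor that need not be tight (Proposition 8 there) and a grid solver whose error bound carries a factor $1/(1-\gamma)$ (Theorem 21 there).

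**Mean-field control.** Comparing $B$ centrally controlled agents with an infinite population is the convergence problem of mean-field control (Gast & Gaujal, 2011). The rates of Cecchin (2021) and Motte & Pham (2022) are for a fixed state space and a fixed horizon or discount. Bayraktar & Jian (2026) obtain horizon-uniform rates for linear-quadratic models. Closest in spirit is Munoz (2026), who builds a limit flow that shadows each realization of a controlled diffusion system.

Several of these works allow population-dependent transitions, which we do not. For decoupled transitions, we know of no earlier bound that is polylogarithmic in both the number of states and the horizon.

**Borrowed tools.** We pass between policies and rewards by minimax, as in Syed & Schapire (2007), and we use chaining (Dudley, 1967). Theorem 7 combines Winnow (Littlestone, 1988), the conversion of mistake bounds into covering numbers (Zhang, 2002), and random hitting sets for long paths (Ullman & Yannakakis, 1991). Deriving an algorithm from a bound on finitely many copies follows the de Finetti method of Brandão & Harrow (2013). Proposition 8 adapts the sum-check protocol (Lund et al., 1992).

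## 3 Problem Definition

An MDP has a state set $\mathcal S$ of size $n\ge2$, finite nonempty action sets $\mathcal A(s)$, an initial law $\rho$, and times $t=0,\dots,K-1$ with $K\ge2$. Its transition law $P_t(\cdot\mid s,a)$ may depend on time. Let $\Pi_K$ be the set of randomized time-dependent Markov policies, and let $d_t^\pi$ be the law of the state at time $t$. The sequences $d^\pi=(d_t^\pi)_t$ form a polytope, a linear image of the solutions of the usual flow constraints (Puterman, 1994).

For any probability vector $w$ on times, coverage and snapshot entropy, in bits, are

$$C(\pi)=H\Big(\sum_t w_td_t^\pi\Big),\qquad U(\pi)=\sum_t w_tH(d_t^\pi).$$

### 3.1 Coordinated runs

A *coordinator* controls $B$ runs. In each move it either starts a run, whose state is drawn from $\rho$, or selects an unfinished run and an enabled action, and that run makes one transition. The choice may use the entire history and private randomness. Given all of this, the new state has the law prescribed by the MDP. Play continues until all runs reach time $K-1$.

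A coordinator is *synchronous* if it chooses all time-$t$ actions after seeing all time-$t$ states and before seeing any later state. Theorems 1 and 2 do not require this.

Let $N_t(s)$ count the runs whose state at time $t$ is $s$, and put $\hat d_t=N_t/B$. Define $\hat C$ and $\hat U$ by using $\hat d_t$ in place of $d_t^\pi$. The symbols $c_1,c_2,\dots$ denote absolute constants.

**Theorem 1 (Hoeffding bound under coordination).** *For every coordinator and $\delta\in(0,1)$, with probability at least $1-\delta$ there is a policy $\pi\in\Pi_K$ such that*

$$\max_{t,s}\big|\hat d_t(s)-d_t^\pi(s)\big|\le c_1\frac{\ln^{5/2}(4nKB/\delta)}{\sqrt B}.\tag{1}$$

**Theorem 2 (Chernoff bound under coordination).** *For every coordinator, $\alpha\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ there is a policy $\pi\in\Pi_K$ such that, for all $t$ and $s$,*

$$N_t(s)\le(1+\alpha)Bd_t^\pi(s)+\tau,\qquad \tau=\frac{11}{\alpha}\log_2^2(2BK)\,\ln\frac{4nK}{\delta}.\tag{2}$$

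The policy must depend on the outcome, since a coordinator can toss one coin to choose between two routes. The two theorems may give different policies. Neither bound depends on the number of actions.

Theorem 2 remains informative for rarely visited states, which is what entropy requires.

**Corollary 3 (Coverage and snapshot entropy).** *Let $\pi$ satisfy (2), and put $r=2\alpha\log_2(2n/\alpha)$.*

*(a) If $B\ge n\tau/\alpha$, then $d_{\rm TV}(\hat d_t,d_t^\pi)\le2\alpha$ at every time. Both $|C(\pi)-\hat C|$ and $|U(\pi)-\hat U|$ are at most $r$.*

*(b) If only $B>\tau/\alpha$, both differences are at most*

$$r+\frac{\log_2(n/\alpha)}{\log_2(\alpha B/\tau)}\,\hat U.$$

For example, take $B=\lceil n^c\rceil$ for fixed $c>0$, with $\alpha=1/\log_2^2n$ and $\ln(K/\delta)=n^{o(1)}$. Part (b) gives $U(\pi)\le(1+1/c+o(1))\hat U+o(1)$. Even a sublinear batch gains only a constant factor in snapshot entropy, up to a vanishing additive term.

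## 4 Planning from a Coordinated Batch

**Scores.** Let each $F_t:\Delta(\mathcal S)\to[0,1]$ be 1-Lipschitz in the Euclidean norm. Let $F(d)$ be either $\sum_tw_tF_t(d_t)$ or $\min_tF_t(d_t)$. No convexity is assumed.

One example is $\frac12\|d_t\|_2^2$, half the probability that two independent runs agree. Another is $\max_sd_t(s)$, the best probability of predicting the state. These are the two quantities that the entropy budget of Anonymous (2026, Proposition 2) controls on average over time.

**A finite-population surrogate.** Put $\mathrm{OPT}=\max_\pi F(d^\pi)$. Let $\mathrm{OPT}_B$ be the maximum of $\mathbb EF(\hat d)$ over synchronous coordinators. The latter is an ordinary MDP problem on $\mathcal S^B$.

> **Algorithm 1** Coordinate, simulate, project
>
> 1. Compute an optimal synchronous coordinator by backward induction.
> 2. Simulate it to obtain $\hat d$.
> 3. By linear programming, find $\pi$ minimizing $\max_{t,s}|\hat d_t(s)-d_t^\pi(s)|$.
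> 4. Perform steps 2 and 3 independently $\lceil4/\eta\rceil$ times, and return the policy with the best score.

**Theorem 4 (Approximation scheme).** *Let $\eta\in(0,1/2)$ and $B=\lceil c_2\eta^{-4}\ln^5(nK/\eta)\rceil$.*

*(a) $|\mathrm{OPT}_B-\mathrm{OPT}|\le2\eta$.*

*(b) With probability at least $3/4$, Algorithm 1 returns a policy with $F(d^\pi)\ge\mathrm{OPT}-4\eta$. Suppose the model and weights are rational, there are at most $A$ actions per state, and each $F_t$ is computable in polynomial time. Then the expected running time is $(nA)^{O(B)}$ times a polynomial in $K$ and the input length.*

**Convergent floors.** Let $\Phi_B$ be the minimum of $\mathbb E\hat U$ over synchronous coordinators. It is computed by backward induction on the simplex grid of mesh $1/B$.

**Corollary 5.** *For every $B$, $\Phi_B\le\min_\pi U(\pi)$. If $B\ge n\tau/\alpha$, then also $\min_\pi U(\pi)\le\Phi_B+r+\delta\log_2n$.*

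The grid resolution needed for a given accuracy therefore grows only polylogarithmically with the horizon, for arbitrary time weights.

## 5 Structure and Limits of Coordination

**Rewards chosen in hindsight.** Call a pair $x=(t,s)$ a *node*, and let $X$ be the set of nodes. For a reward $f:X\to\mathbb R$, let $V^f(x)$ be the optimal expected total reward from $x$, including $f(x)$.

By minimax, Theorem 1 says that no reward with $\|f\|_1\le1$ makes the batch look much better than optimal. This must hold even when the reward is chosen after the runs end. We prove it by showing that there are few essentially different value functions.

For nonnegative rewards, a short rounding argument is enough. Write $\mathbb N=\{0,1,2,\dots\}$.

**Lemma 6 (Rounding rewards).** *For every $f\ge0$ and $\epsilon>0$, there is a random reward $g:X\to\epsilon\mathbb N$ such that, at every node,*

$$\mathbb Eg\le f,\qquad V^g\le V^f\ \text{ surely},\qquad \mathbb EV^g\ge V^f-\epsilon.$$

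Negative rewards are harder. If a diffuse penalty is concentrated on a few nodes, the optimal policy may simply avoid them. Instead, we learn where the relevant penalties lie and record the transcript of the learner.

**Theorem 7 (Nets of optimal value functions).** *For every $\epsilon\in(0,1]$, the unit $\ell_1$ ball of rewards has a subset $\mathcal G$ with*

$$\ln|\mathcal G|\le c_3\,\epsilon^{-1}\ln^3(nK/\epsilon)$$

*such that every $f$ in the ball has some $g\in\mathcal G$ with $\|V^f-V^g\|_\infty\le\epsilon$.*

The first power of $1/\epsilon$ is essential to our proof. It makes every dyadic scale contribute the same error, and only $O(\log BK)$ scales are needed.

**Logarithmic dependence is necessary.** The example in Section 1 has $\log n=O(B)$ and constant error in (1). For the horizon, let each run toss a fresh fair coin at each of $K=2^B$ times. With probability at least $1-1/e$, all runs show heads at some time, giving error $1/2$. So a small constant error in (1) requires $B=\Omega(\log n+\log K)$ in the worst case.

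**Features behave differently.** Certainty is often measured on a feature $\varphi(s)$, such as torso position in the Ant experiments of Anonymous (2026). For independent runs, Hoeffding's inequality applies to features just as it does to states. For coordinated runs, the analogue of Theorem 1 is false.

**Proposition 8.** *For infinitely many $n$, there are an $n$-state MDP, a horizon $K\le n$, a feature $\varphi$ with $O(\log^2n)$ values, and $B=n^{\Omega(1/\log\log n)}$ with the following properties.*

*(a) With probability $1-o(1)$, a synchronous coordinator makes all $B$ runs show the same feature at every time.*

*(b) Under every policy, two independent runs show the same feature at a uniformly random time with probability $o(1)$.*

Runs that share a state have the same options from then on. Runs that share only a feature can keep private information, and the construction uses this to store their luck in the route.

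## 6 Conclusion

When transitions are decoupled, the statewise frequencies produced by any coordinator are, with high probability, those of a single Markov policy, up to sampling error and logarithmic factors. For large enough batches, the uncertainty floor is therefore a property of the environment. The same fact turns finite-population dynamic programming into a global method for nonconvex planning.

We have not determined the optimal powers of the logarithms. It also remains open whether a multiplicative lower-tail bound holds, and whether the dependence on $K$ disappears for time-averaged errors.

## GUIDE TO THE APPENDIX

Section A proves an inequality used for both concentration bounds. Sections B.1 and B.2 prove Theorem 2, and Sections B.3 and B.4 prove Theorem 1. Sections B.5 to B.7 treat the consequences and the counterexample.

## A NOTATION AND A BETTING INEQUALITY

Let $M=|X|=nK$. Add a root $o$, whose only action leads to time $0$ with law $\rho$. Add an endpoint $\dagger$, to which every node at time $K-1$ moves. Rewards vanish at $o$ and $\dagger$. Write $P_aD(x)$ for the expectation of $D$ at the successor of $x$ under action $a$. Then

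$$V^f(\dagger)=0,\qquad V^f(x)=f(x)+\max_aP_aV^f(x),\qquad V^f(o)=\max_\pi\langle f,d^\pi\rangle.$$

A run visits each node at most once, so $\|V^f\|_\infty\le\|f\|_1$. Since $V^f(o)$ is a fixed average of values at time $0$, the comparisons in Lemma 6 and Theorem 7 extend to $o$.

The batch consists of $B(K+1)$ moves. Move $e$ goes from $x_e$ to $x_e'$ under action $a_e$. Define

$$r_e(f)=V^f(x_e)-P_{a_e}V^f(x_e),\qquad R(f)=\sum_er_e(f).$$

The Bellman equation gives

$$r_e(f)\ge f(x_e),\qquad R(f)\ge\langle f,N\rangle.\tag{3}$$

**Lemma 9.** *Fix rewards $f,g$, put $D=V^f-V^g$, and let $\sigma>0$ satisfy $\sigma+D>0$ everywhere. Then*

$$Z(f,g,\sigma)=\prod_e\frac{\sigma+D(x_e')}{\sigma+P_{a_e}D(x_e)}$$

*has expectation $1$. On every outcome,*

$$\sum_e\frac{r_e(f)-r_e(g)}{1+D(x_e)/\sigma}\le BD(o)+\sigma\ln Z(f,g,\sigma).\tag{4}$$

*Proof.* Given the past and the coordinator's choice, each factor has mean $1$. Hence $\mathbb EZ=1$.

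Every run goes from $o$ to $\dagger$, and $D(\dagger)=0$. Shifting the numerators along each run gives

$$\ln Z=\sum_e\ln\frac{\sigma+D(x_e)}{\sigma+P_{a_e}D(x_e)}-B\ln\Big(1+\frac{D(o)}\sigma\Big).$$

Apply $\ln(a/b)\ge(a-b)/a$ to the sum and $\ln(1+y)\le y$ to the last term. Then multiply by $\sigma$. □

## B PROOFS OF THE RESULTS IN SECTIONS 3 TO 5

### B.1 Proof of the rounding lemma (Lemma 6, Section 5)

We define $g$ in decreasing order of time. Put $D=V^f-V^g$. Suppose that $D\ge0$ and $\mathbb ED\le\epsilon$ at all successors of $x$, as is true at $\dagger$. Set

$$u=V^f(x)-\max_aP_aV^g(x),\qquad \bar u=\epsilon\lfloor u/\epsilon\rfloor.$$

Then $u\ge f(x)\ge0$, and $D(x)=u-g(x)$ once $g(x)$ is chosen. Let $a^*$ be an optimal action for $f$ at $x$. It is not random, and $u\le f(x)+P_{a^*}D(x)$. Hence $\mathbb Eu\le f(x)+\epsilon$.

If $\mathbb E\bar u\le f(x)$, set $g(x)=\bar u$. Then $0\le D(x)<\epsilon$.

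Otherwise use a fresh coin: set $g(x)=\bar u$ with probability $f(x)/\mathbb E\bar u$, and $g(x)=0$ with the remaining probability. Then $D(x)\ge0$ and $\mathbb Eg(x)=f(x)$, so $\mathbb ED(x)=\mathbb Eu-f(x)\le\epsilon$. □

### B.2 Proof of the Chernoff bound (Theorem 2, Section 3)

Put $J=\lfloor\log_2(BK)\rfloor+1$, $\lambda=\alpha/(2J)$ and $L=\ln(4M/\delta)$.

*Step 1: one event for all scales.* Consider all pairs $u,v\in\mathbb N^X$ with $V^{2v}\le V^u$. Let $\mathcal E$ be the event that every such pair satisfies

$$\ln Z(u,2v,2/\lambda)\le L(\|u\|_1+\|v\|_1).$$

The pair $(0,0)$ always does. By Markov's inequality and a union bound,

$$\mathbb P(\mathcal E^c)\le\sum_{(u,v)\ne(0,0)}\Big(\frac\delta{4M}\Big)^{\|u\|_1+\|v\|_1}=\Big(1-\frac\delta{4M}\Big)^{-2M}-1\le\frac1{1-\delta/2}-1\le\delta.$$

The value of $Z$ is unchanged when all three arguments are scaled by the same positive number. So on $\mathcal E$, for every $\epsilon>0$ and all $f\in\epsilon\mathbb N^X$ and $g\in2\epsilon\mathbb N^X$ with $V^g\le V^f$,

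$$\sigma\ln Z(f,g,\sigma)\le\frac L\lambda\big(2\|f\|_1+\|g\|_1\big),\qquad\sigma=2\epsilon/\lambda.\tag{5}$$

Fix an outcome in $\mathcal E$. All expectations below are over the rounding only.

*Step 2: one scale.* Given $f\in\epsilon\mathbb N^X$, draw $g$ from Lemma 6 at resolution $2\epsilon$. Then $D\ge0$ and $\mathbb ED(x)/\sigma\le\lambda$. Jensen's inequality gives

$$\mathbb E\frac1{1+D(x_e)/\sigma}\ge\frac1{1+\lambda}.$$

By (3), both $r_e(f)$ and $r_e(g)$ are nonnegative, and $r_e(f)$ does not depend on the rounding. The left side of (4) therefore has expectation at least $R(f)/(1+\lambda)-\mathbb ER(g)$. With (5) and $\mathbb E\|g\|_1\le\|f\|_1$, we obtain

$$\frac{R(f)}{1+\lambda}\le\mathbb ER(g)+B\big(V^f(o)-\mathbb EV^g(o)\big)+\frac{3L}\lambda\|f\|_1.\tag{6}$$

*Step 3: all scales.* We claim that for $0\le k\le J$, every $f\in2^{J-k}\mathbb N^X$ with $\|V^f\|_\infty<2^J$ satisfies

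$$R(f)\le(1+\lambda)^k\Big(BV^f(o)+\frac{3kL}\lambda\|f\|_1\Big).\tag{7}$$

For $k=0$, the inequalities $0\le f\le V^f<2^J$ force $f=0$. For $k\ge1$, every outcome of the rounded reward $g$ satisfies the hypothesis for $k-1$. Substitute that bound into (6). The last two terms of (6) are nonnegative, so we may multiply them by $(1+\lambda)^{k-1}$. The terms in $\mathbb EV^g(o)$ then cancel, and (7) follows.

*Step 4: duality.* Let $p\in\Delta(X)$ and $f=\lfloor BKp\rfloor$, rounded coordinatewise. Then $\|V^f\|_\infty\le\|f\|_1\le BK<2^J$ and $V^f\le BKV^p$. Since $\sum_xN(x)=BK$, (3) gives $BK\langle p,N\rangle\le R(f)+BK$.

Apply (7) with $k=J$, using $(1+\lambda)^J\le e^{\alpha/2}\le\min\{1+\alpha,\,5/3\}$:

$$\langle p,N\rangle\le(1+\alpha)BV^p(o)+\frac{10J^2L}\alpha+1\le(1+\alpha)BV^p(o)+\tau.$$

The minimax theorem on the polytope of state laws now yields

$$\min_\pi\max_x\big[N(x)-(1+\alpha)Bd^\pi(x)\big]=\max_{p\in\Delta(X)}\big[\langle p,N\rangle-(1+\alpha)BV^p(o)\big]\le\tau.\qquad\square$$

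### B.3 Proof of the net bound (Theorem 7, Section 5)

Fix $f$ with $\|f\|_1\le1$. Write $f=f^+-f^-$ and $V=V^f$. Let $\bar V$ be $V$ rounded down to multiples of $\epsilon$. Fix a policy $\pi^*$ that is optimal for $f$ from every node. We produce a short transcript from which anyone who knows the MDP can approximate $V$.

*Step 1: the approximation.* Given weights $u:X\to(0,\infty)$ and a set $Q\subseteq X$ of *anchors*, define $W(\dagger)=0$ and

$$W(x)=\begin{cases}\bar V(x),&x\in Q,\\ -2u(x)+\max_aP_aW(x),&x\notin Q.\end{cases}$$

For a path starting at $x$, call the nodes strictly before its first visit to $Q\cup\{\dagger\}$ its *initial segment*. Let $\phi_x(y)\in[0,1]$ be the probability that $y$ is in this segment under the greedy policy for $W$. Ties are broken by a fixed order.

Under that policy, $W(x)$ equals $-2\langle u,\phi_x\rangle$ plus the expectation of $\bar V$ at the stopping point. Also, $V(x)$ is at least $\langle f,\phi_x\rangle$ plus the expectation of $V$ there. Hence

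$$W(x)-V(x)\le\langle f^--2u,\phi_x\rangle.\tag{8}$$

Now follow $\pi^*$ instead. The expansion of $V(x)$ becomes an equality, and that of $W(x)$ becomes a lower bound. With $v=f^++2u$, this gives

$$V(x)-W(x)\le\epsilon+b(x),\qquad b(x)=\mathbb E_x^{\pi^*}\big[v(\text{initial segment})\big],\tag{9}$$

where $v$ of a set means the sum of $v$ over it.

*Step 2: the procedure.* Put $m=\ln(3M(K+1))/\epsilon$. Begin with $Q=\emptyset$, $u_0\equiv1/M$ and $v_{-1}\equiv0$. In round $k=0,1,\dots$, do the following.

1. Set $v_k=f^++2u_k$. Add each $y\notin Q$ to $Q$ independently with probability $1-e^{-m(v_k(y)-v_{k-1}(y))}$.
2. Compute $W$ from $u_k$ and $Q$. If $W\le V+\epsilon$ on $X$, stop.
3. Otherwise take the first node $x$ with $W(x)>V(x)+\epsilon$, and set $u_{k+1}(y)=u_k(y)(1+\phi_x(y))$ for all $y$.

*Step 3: there are few updates.* Define

$$\Psi(u)=\|u\|_1-\sum_yf^-(y)\ln(Mu(y)).$$

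Initially $\Psi=1$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, (8) shows that an update changes $\Psi$ by at most

$$\langle u_k,\phi_x\rangle-\tfrac12\langle f^-,\phi_x\rangle<-\epsilon/2.$$

On the other hand, $1\le Mu(y)\le M\|u\|_1$ and $\|f^-\|_1\le1$. So $\Psi(u)\ge\|u\|_1-\ln(M\|u\|_1)\ge\|u\|_1/2-\ln M$. After $k$ updates we therefore have, surely,

$$\|u_k\|_1+k\epsilon\le2\ln(eM).\tag{10}$$

The procedure stops after at most $2\ln(eM)/\epsilon$ updates, and the final $v$ has $\|v\|_1\le5\ln(eM)$.

*Step 4: there are few anchors, and they are well placed.* Round $k$ adds at most $m\|v_k-v_{k-1}\|_1$ anchors in conditional expectation. The $v_k$ increase, so the final set satisfies $\mathbb E|Q|\le5m\ln(eM)$.

Fix a set $I\subseteq X$. Since $v_k$ is determined before the sampling in round $k$, the quantity

$$\mathbf 1\{I\cap Q=\emptyset\}\,e^{mv_k(I)},$$

evaluated after that sampling, is a martingale starting from $1$. The number of rounds is bounded, so its final value has mean $1$.

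The initial segment of a fixed path is one of at most $K+1$ prefixes, and it avoids $Q$. For the final $v$ and $Q$, the expectation of $e^{mv(\text{initial segment})}$ is thus at most $K+1$. The law of the $\pi^*$-path from $x$ does not depend on the procedure. Averaging over it and applying Jensen's inequality gives $\mathbb Ee^{mb(x)}\le K+1$.

By Markov's inequality and a union bound, $\max_xb(x)>\epsilon$ has probability at most $1/3$. So does $|Q|>15m\ln(eM)$. Choose an execution in which neither occurs. By (9) and the stopping rule, its final approximation satisfies

$$V-2\epsilon\le W\le V+\epsilon\quad\text{on }X.\tag{11}$$

*Step 5: counting transcripts.* Record, in order, each new anchor $y$ with its value $\bar V(y)$, and each node $x$ used for an update. This transcript and the MDP determine every successive $Q$, $u$, $W$ and $\phi_x$. No further knowledge of $f$ is needed.

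A transcript has $O(\epsilon^{-1}\ln^2M)$ entries, each with $O(M/\epsilon)$ possible values. Hence there are $\exp(O(\epsilon^{-1}\ln^3(M/\epsilon)))$ transcripts. For each one that occurs, put into $\mathcal G$ one reward for which it was chosen. By (11), rewards with the same transcript have value functions within $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. □

### B.4 Proof of the Hoeffding bound (Theorem 1, Section 3)

Put $\Lambda=\ln(4nKB/\delta)$ and $J=\lceil\log_2(BK)\rceil$.

*Step 1: nets.* For $1\le j\le J$, Theorem 7 supplies a net $\mathcal G_j$ of radius $2^{-j}$. The set $\mathcal G_0=\{0\}$ is a net of radius $1$. Choose $h=c_4\Lambda^3$ so that

$$\ln|\mathcal G_j|\le h2^j\ \text{ for all }j,\qquad h\ge\max\{1,\ln(J/\delta)\}.$$

Put $\lambda=\sqrt{h/B}$. We prove (1) with right side $52J\lambda=O(\Lambda^{5/2}/\sqrt B)$. We may assume $J\lambda\le1/8$, since otherwise this bound exceeds $1$.

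*Step 2: the good event.* Put $\sigma_j=3\cdot2^{-j}/\lambda$. Consider the pairs $(g,g')\in\mathcal G_j\times\mathcal G_{j-1}$ with $\|V^g-V^{g'}\|_\infty\le\lambda\sigma_j$. There are at most $e^{1.5h2^j}$ of them, and Lemma 9 applies to each.

By Markov's inequality, the probability that any of them has $\ln Z(g,g',\sigma_j)>2h2^j$ is at most $e^{-h}\le\delta/J$. So with probability at least $1-\delta$, all these pairs at all levels satisfy

$$\sigma_j\ln Z(g,g',\sigma_j)\le6h/\lambda=6\lambda B.\tag{12}$$

Fix such an outcome.

*Step 3: a quantity that bounds its own increments.* For $\|g\|_1\le1$, put

$$Y(g)=R(g)-BV^g(o)+3B.$$

By (3), $|r_e(g)|\le r_e(g)+2g^-(x_e)$. Since $\langle g^-,N\rangle\le B$ and $V^g(o)\le1$,

$$\sum_e|r_e(g)|\le R(g)+2B\le Y(g).\tag{13}$$

Given $f$ with $\|f\|_1\le1$, choose $g_j\in\mathcal G_j$ with $\|V^f-V^{g_j}\|_\infty\le2^{-j}$. Write $Y_j=Y(g_j)$. Each pair $(g_j,g_{j-1})$ is among those in Step 2.

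For $|z|\le\lambda$ we have $|(1+z)^{-1}-1|\le2\lambda$. Removing the denominators in (4) and using (12) and (13) therefore gives

$$Y_j-Y_{j-1}\le6\lambda B+2\lambda(Y_j+Y_{j-1}).$$

If $Y_{j-1}\le y$ and $y\ge3B$, it follows that

$$Y_j\le\frac{1+4\lambda}{1-2\lambda}\,y\le(1+8\lambda)y.$$

Since $Y_0=3B$ and $8J\lambda\le1$, we get $Y_J\le3Be^{8J\lambda}\le3B+48J\lambda B$.

*Step 4: duality.* Replacing $g_J$ by $f$ changes each $r_e$ by at most $2\cdot2^{-J}$ and the root value by at most $2^{-J}$. So $|Y(f)-Y_J|\le B(2K+3)2^{-J}\le4$. As $\lambda B\ge1$, (3) gives

$$\langle f,N\rangle-BV^f(o)\le Y(f)-3B\le52J\lambda B.$$

This holds for every $f$ in the unit ball. By minimax,

$$\min_\pi\|N-Bd^\pi\|_\infty=\max_{\|f\|_1\le1}\big[\langle f,N\rangle-BV^f(o)\big]\le52J\lambda B.\qquad\square$$

### B.5 Proofs of the entropy bounds (Corollaries 3 and 5, Sections 3 and 4)

*Continuity.* Let $p,q\in\Delta(\mathcal S)$ have total variation distance $\beta$. A maximal coupling and Fano's inequality give $|H(p)-H(q)|\le\beta\log_2n+h_2(\beta)$, where $h_2$ is the binary entropy. Gibbs' inequality against $(\alpha,1)/(1+\alpha)$ gives $h_2(\beta)\le\beta\log_2(1/\alpha)+2\alpha$. Thus

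$$|H(p)-H(q)|\le\beta\log_2(n/\alpha)+2\alpha.$$

Put $\beta_t=\sum_s[\hat d_t(s)-d_t^\pi(s)]_+$ and $\bar\beta=\sum_tw_t\beta_t$. The pooled laws are within $\bar\beta$ in total variation. So both differences in Corollary 3 are at most $\bar\beta\log_2(n/\alpha)+2\alpha$.

*Part (a).* By (2), $\beta_t\le\alpha+n\tau/B\le2\alpha$.

*Part (b).* Suppose $\hat d_t(s)\ge\tau/(\alpha B)$ and $\hat d_t(s)>d_t^\pi(s)$. Then (2) gives $\hat d_t(s)-d_t^\pi(s)\le2\alpha\hat d_t(s)$. The states with $\hat d_t(s)<\tau/(\alpha B)$ have total empirical mass at most $H(\hat d_t)/\log_2(\alpha B/\tau)$. Hence

$$\bar\beta\le2\alpha+\frac{\hat U}{\log_2(\alpha B/\tau)}.$$

*Corollary 5.* Independent runs of $\pi$ form a synchronous coordinator, and concavity gives $\mathbb E\hat U\le U(\pi)$. This proves the first bound. For the second, take a coordinator attaining $\Phi_B$. With probability at least $1-\delta$, part (a) gives $\min_\pi U(\pi)\le\hat U+r$. On the remaining event, use $\min_\pi U(\pi)\le\log_2n$. Now take expectations. □

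### B.6 Proof of the approximation scheme (Theorem 4, Section 4)

Set $\delta=\eta/2$. For $c_2$ large enough, the right side of (1) is at most $\eta^2/2$, and $2nKe^{-B\eta^4/2}\le\delta$. Probability vectors satisfy $\|p-q\|_2^2\le2\|p-q\|_\infty$. So a coordinatewise error of $\eta^2/2$ changes $F$ by at most $\eta$.

*Part (a).* Theorem 1 gives $\mathrm{OPT}_B\le\mathrm{OPT}+\eta+\delta$. Hoeffding's inequality for independent runs of an optimal policy gives $\mathrm{OPT}_B\ge\mathrm{OPT}-\eta-\delta$.

*Part (b): accuracy.* The simulated score lies in $[0,1]$ and has mean $\mathrm{OPT}_B$. It is therefore at least $\mathrm{OPT}_B-\eta$ with probability at least $\eta$. With probability at least $\eta/2$, the event of Theorem 1 holds as well. In that case the linear program returns a policy with

$$F(d^\pi)\ge\mathrm{OPT}_B-2\eta\ge\mathrm{OPT}-4\eta.$$

All trials fail with probability at most $e^{-2}<1/4$.

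*Part (b): running time.* Each stage has $n^B$ joint states and at most $A^B$ joint actions per state. For the worst-time objective we also store the running minimum, which takes at most $Kn^B$ values. Using common denominators, all numbers have length polynomial in $n^B$, $K$ and the input length. The linear program over occupancy measures has polynomial size, and a policy is recovered by normalizing its solution at each node. □

### B.7 Proof of the feature counterexample (Proposition 8, Section 5)

*Construction.* Let $h$ be large, let $q\in[h^2,2h^2]$ be prime, and put $B=\lfloor2^{h/3}\rfloor$. A run starts at a uniform pair $(z,v)\in\{0,1\}^h\times\mathbb F_q$, with feature $0$. The next $q^h$ times are indexed by $u\in\mathbb F_q^h$ in lexicographic order.

A state at time $u$ is a tuple $(z,v,u,\ell_1,\dots,\ell_h)$. The $\ell_j:\mathbb F_q\to\mathbb F_q$ are affine maps satisfying

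$$\ell_1(z_1)=v,\qquad \ell_{j+1}(z_{j+1})=\ell_j(u_j)\quad(1\le j<h).\tag{14}$$

Its feature is $\ell_h(u_h)$.

An action selects the next state and must preserve $(z,v)$. When $u$ advances, the action must also preserve every $\ell_j$ for which the prefix $u_{<j}$ is unchanged. Such an action always exists, because the remaining maps can be taken constant. States with the last value of $u$ have a self-loop.

Along any run, $\ell_j$ thus depends only on $u_{<j}$. Moreover,

$$K=q^h+1\le n\le2^hq(1+q^{3h}).$$

So $\log n=\Theta(h\log h)$, which gives $B=n^{\Omega(1/\log\log n)}$ and $q=O(\log^2n)$.

*Part (a).* With probability at least $1-B^2/2^h=1-o(1)$, the labels $z^1,\dots,z^B$ are distinct. The coordinator then chooses a multilinear polynomial $G$ over $\mathbb F_q$ with $G(z^i)=v^i$ for all $i$. A run with label $z$ uses

$$\ell_j(y)=G(u_{<j},y,z_{>j}).$$

These maps satisfy (14) and depend on $u$ only through $u_{<j}$. At time $u$, every run shows $G(u)$.

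*Part (b).* Fix two complete runs with the same $z$ and different values $v\ne v'$, and draw $u$ uniformly. By (14), $\ell_1\ne\ell_1'$.

Suppose $\ell_j\ne\ell_j'$. Both maps are determined by $u_{<j}$, so they agree at $u_j$ with conditional probability at most $1/q$. If they disagree there and $j<h$, then (14) forces $\ell_{j+1}\ne\ell_{j+1}'$. Hence the two features agree for at most a fraction $h/q$ of the times $u$.

Now fix a policy. Let $p_u$ be the law of the feature at time $u$, and let $p_{u,z}$ be its law given $z$. By convexity, $\|p_u\|_2^2\le\mathbb E_z\|p_{u,z}\|_2^2$. The right side is the agreement probability of two runs that share $z$ and are otherwise independent. They have $v=v'$ with probability $1/q$.

Including time $0$, two independent runs therefore agree at a uniformly random time with probability at most $(h+1)/q+1/K=o(1)$. □
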